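\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\title[A sharp limit on partial conjunction $p$-values]{A sharp limit on the power of partial conjunction $p$-values under false discovery rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A partial conjunction (PC) $p$-value combines $n$ base $p$-values to test whether a feature has signals in at least $u$ of $n$ studies. Tran and Leung observed that the Benjamini--Hochberg procedure applied to PC $p$-values can lose all its power at $u=n$, and left the explanation open. Such a collapse occurs when the false discovery rate target lies below a critical level. We determine how far this level can be lowered by the choice of combining function, for independent base $p$-values and $2\le u\le n$.

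If the base $p$-values are $\mathrm{Beta}(a_j,1)$ with $a_j\le1$ and $\sum_j(1-a_j)\le u-1$, then every valid monotone PC $p$-value is superuniform, even when all $n$ studies have signals. The threshold $u-1$ is exact. For arbitrary concave distribution functions $G_j$, the smallest critical level of a symmetric monotone PC $p$-value is exactly $\inf_s s^{n-u+1}/\prod_jG_j(s)$. Symmetry can be dropped if these distributions are identical, beta or one-sided Gaussian. For a common non-increasing density, some valid PC $p$-value, possibly randomized and non-monotone, has critical level zero if and only if the largest base $p$-value has an infinite moment of order $-(n-u+1)$. We also derive consequences for the amount of filtering that Tran and Leung's ParFilter needs.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A finding that recurs in several independent studies deserves more trust than one seen once. It is also harder to certify, especially when thousands of features are screened together. Many methods have been designed to recover the lost power. To judge them, one needs to know how much of the loss comes from a poor choice of test and how much is forced by validity.

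Suppose that $m$ features are each examined in $n$ studies, and that $p_{ij}$ is the base $p$-value of feature $i$ in study $j$. For a replicability level $u$, the \emph{partial conjunction} (PC) null hypothesis $H^{u/[n]}$ states that a feature has signals in at most $u-1$ studies. Equivalently, at least
\[
d\equiv n-u+1
\]
of its base nulls are true. The standard protocol of \citet{BHel} reduces each feature to one PC $p$-value and then controls the false discovery rate (FDR) with the Benjamini--Hochberg (BH) procedure \citep{BH}. \citet{TL} motivate their alternative, the ParFilter, with the following experiment.\footnote{We refer to the version of their paper whose case study concerns thymic cells. A later revision changes the beta parameters and adds a screening step to the ParFilter, which our Section~\ref{sec:parfilter} does not cover.}

\begin{example}[Collapse at maximum replicability]\label{ex:beta}
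Let $n=4$, let every base null be false, and draw the $p_{ij}$ independently from $\mathrm{Beta}(0.26,7)$. At level $0.05$, a single Stouffer PC test has simulated power $1.00$, $1.00$, $0.89$ and $0.37$ for $u=1,2,3,4$. As $m$ grows, the power of the BH procedure is stable for $u\le3$ and falls to zero for $u=4$.
\end{example}

\citet[Sec.~2.1]{TL} leave open a theoretical explanation or lower bound for this drop. We give one that covers all combining functions, including those designed with knowledge of the alternative. For independent base $p$-values and $2\le u\le n$, our contributions are as follows.

\begin{enumerate}[(i)]
\item \emph{Undetectable alternatives.} Call $1-a$ the \emph{strength} of a $\mathrm{Beta}(a,1)$ base $p$-value, where $a\le1$. These are the alternatives in the working model of \citet[Sec.~3.4]{TL}. If the strengths sum to at most $u-1$, every valid monotone PC $p$-value is superuniform (Theorem~\ref{thm:LW}). An FDR procedure that relies only on the independence and validity of these PC $p$-values is then powerless, for every $m$. If the strengths sum to more than $u-1$, the BH procedure with a suitable PC $p$-value has positive limiting power at every FDR target.

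\item \emph{The exact critical level.} For arbitrary concave distribution functions $G_1,\dots,G_n$, the lowest critical FDR level among symmetric monotone PC $p$-values is $\inf_s s^d/\prod_jG_j(s)$ (Theorem~\ref{thm:critical}). One tuning-free $p$-value attains it for all these alternatives. Symmetry can be dropped when the $G_j$ are identical, beta or one-sided Gaussian.

\item \emph{All valid tests.} For a common non-increasing density, the best ratio of power to level over all valid PC tests equals $\E[(\max_jp_j)^{-d}]$ up to factors depending only on $n$ (Theorem~\ref{thm:all}). Hence randomization and non-monotonicity do not move the threshold at which the critical level becomes zero.
\end{enumerate}

The closest earlier work is that of \citet{WO} and \citet{Chi07}. The former show that generalized Benjamini--Heller PC (GBHPC) $p$-values form a complete class among monotone PC $p$-values, and that non-monotone tests dominate them. They do not bound the power attainable in either class. The latter discovered that the BH procedure has a critical level, determined by the distribution of the $p$-values it is given; see also \citet{Chi08} for multivariate $p$-values. We optimize that level over all combining functions that are valid under the composite PC null. Mathematically, Theorem~\ref{thm:LW} is a weighted form of the inequality of \citet{LW} for decreasing sets. For symmetric tests, its superuniformity assertion also follows from the comparison of order statistics in \citet{PS}. Our proof needs no symmetry and uses the pipage rounding idea of \citet{AS}.

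Other work improves power by leaving the standard protocol. \citet{LZJ} relax exact validity through conditioning, and \citet{BogH}, \citet{Ada}, \citet{DHZ} and \citet{LL} share information across features. Our bounds identify alternatives under which some such departure is necessary.

Section~\ref{sec:PC} defines PC $p$-values and their critical levels, and Section~\ref{sec:main} states the main results. Section~\ref{sec:case} returns to Example~\ref{ex:beta}, Section~\ref{sec:parfilter} treats the ParFilter, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

\subsection{Additional notation}
We write $[n]\equiv\{1,\dots,n\}$, $a\vee b\equiv\max(a,b)$ and $a\wedge b\equiv\min(a,b)$. The order statistics of $\mathbf p=(p_1,\dots,p_n)$ are $p_{(1)}\le\dots\le p_{(n)}$. A variable $p$ is \emph{superuniform} if $\Pr(p\le t)\le t$ for all $t\in[0,1]$. Monotonicity of multivariate functions is coordinatewise, and a set is \emph{decreasing} if its indicator is non-increasing. All sets and functions are Borel. The relation $\asymp$ means that a ratio is bounded above and away from zero, and $\Phi$ is the standard normal distribution function. Any covariates are conditioned on and treated as fixed.

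\section{PC $p$-values and their critical levels}\label{sec:PC}

We allow a combining function to use a uniform random seed $\xi$ independent of the data, with independent seeds for different features.

\begin{definition}[Valid PC $p$-values]\label{def:valid}
A statistic $Q=f(\mathbf p,\xi)\in[0,1]$ is a \emph{valid} PC $p$-value for $H^{u/[n]}$ if it is superuniform whenever $p_1,\dots,p_n$ are independent and at least $d$ of them are superuniform. It is \emph{monotone} if $f$ is non-decreasing in $\mathbf p$, \emph{symmetric} if $f$ is invariant under permutations of $\mathbf p$, and \emph{deterministic} if $f$ ignores $\xi$.
\end{definition}

As in \citet{TL}, validity places no restriction on the non-null base $p$-values. The Bonferroni, Simes, Fisher and Stouffer GBHPC $p$-values apply the corresponding global test to $p_{(u)},\dots,p_{(n)}$, and have all four properties. So does
\[
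Q^\star\equiv p_{(n)}^{\,d},
\]
which uses the maximum test of \citet{Wil} in the same way.

Let $\phi(\mathbf x)\equiv\Pr(f(\mathbf x,\xi)\le t)$ be the level-$t$ test given by a valid $Q$. Taking $d$ base $p$-values uniform and the others constant shows that
\begin{equation}\label{eq:slice}
\int_{[0,1]^J}\phi(\mathbf x)\,\mathrm d\mathbf x_J\le t\quad\text{for every $J\subseteq[n]$ with $|J|=d$ and every $\mathbf x_{[n]\setminus J}$.}
\end{equation}
Our upper bounds on power use validity only through \eqref{eq:slice}. They therefore also hold for tests that are valid only under exactly uniform nulls.

\begin{definition}[Gain and critical level]
The \emph{gain} of a statistic $Q\in[0,\infty]$ under a given distribution is
\[
\kappa(Q)\equiv\sup_{t>0}\frac{\Pr(Q\le t)}{t},
\]
and its \emph{critical level} is $1/\kappa(Q)$.
\end{definition}

At level $q>0$ and with fixed weights $\nu_i>0$, the weighted BH procedure applied to $Q_1,\dots,Q_m$ makes
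\[
\hat r\equiv\max\big\{r\in\{0,\dots,m\}:|\{i:Q_i\le\nu_iqr/m\}|\ge r\big\}
\]
rejections. The next proposition is the criticality phenomenon of \citet{Chi07}, in the form we need. For $c\in(0,1)$, put $B(c)\equiv ce^{1-c}/(1-ce^{1-c})^2$.

\begin{proposition}[Criticality of the BH procedure]\label{prop:BH}
Let $Q_1,Q_2,\dots$ be independent.
\begin{enumerate}[(i)]
\item If $(q/m)\sum_{i\in[m]}\nu_i\kappa(Q_i)\le c<1$, then $\E[\hat r]\le B(c)$.
\item If the $Q_i$ have a common distribution function $F$ and all $\nu_i=1$, then $\liminf_m\hat r/m\ge F(t)$ almost surely for any $t>0$ with $F(t)>t/q$. Such a $t$ exists when $q>1/\kappa(Q_1)$.
\end{enumerate}
\end{proposition}

For identically distributed features and a target below the critical level, the expected number of discoveries is thus bounded however large $m$ is. Fixed weights that average to one do not change this.

\section{Main theoretical results}\label{sec:main}

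From now on $2\le u\le n$, and probabilities for a single feature are computed under the following assumption.

\begin{assumption}[Independence across studies]\label{as:indep}
The base $p$-values $p_1,\dots,p_n$ are independent, with distribution functions $G_1,\dots,G_n$.
\end{assumption}

\subsection{Alternatives that no monotone PC $p$-value can detect}

For $\mathbf a\in[0,1]^n$, write $\Pr_{\mathbf a}$ and $\E_{\mathbf a}$ when $G_j(x)=x^{a_j}$ for all $j$. Here $a_j=1$ is a uniform null, and $a_j=0$ means $p_j=0$.

\begin{theorem}[A weighted Loomis--Whitney inequality]\label{thm:LW}
Suppose Assumption~\ref{as:indep} holds with $G_j(x)=x^{a_j}$, where $\mathbf a\in[0,1]^n$ and
\begin{equation}\label{eq:weak}
\sum_{j\in[n]}(1-a_j)\le u-1,\qquad\text{that is,}\qquad\rho\equiv\frac{a_1+\dots+a_n}{d}\ge1 .
\end{equation}
Then every valid monotone PC $p$-value $Q$ satisfies $\Pr_{\mathbf a}(Q\le t)\le t$ for all $t\in[0,1]$. If $Q$ is also deterministic, then $\Pr_{\mathbf a}(Q\le t)\le t^{\rho}$, with equality for $Q^\star$.
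\end{theorem}

A valid test must tolerate $u-1$ studies of strength one. The theorem says that a monotone test then tolerates the same total strength spread over all $n$ studies in any proportions. Since no constant is lost, the consequence reaches beyond the BH procedure.

\begin{corollary}[An exact threshold for multiple testing]\label{cor:blackbox}
Suppose all $p_{ij}$ are independent, with $p_{ij}\sim\mathrm{Beta}(a_{ij},1)$ and $a_{ij}\in(0,1]$.
\begin{enumerate}[(i)]
\item Let $\sum_j(1-a_{ij})\le u-1$ for every $i$, and let $Q_1,\dots,Q_m$ be valid monotone PC $p$-values. Apply to them any procedure that controls the FDR at level $q$ for all independent $p$-values with superuniform nulls. The probability of making at least one rejection is at most $q$.
\item If $a_{ij}=a_j$ for all $i$ and $\sum_j(1-a_j)>u-1$, then for every $q\in(0,1)$ the BH procedure applied to $Q_1^\star,\dots,Q_m^\star$ has $\liminf_m\hat r/m>0$ almost surely.
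\end{enumerate}
\end{corollary}

In part (i), the combining functions and the procedure may depend on covariates and on the true $a_{ij}$.

\subsection{The exact critical level}

For general alternatives we use two shape conditions.

\begin{condition}[Star-shaped alternatives]\label{cond:star}
Each $G_j(x)/x$ is non-increasing on $(0,1]$.
\end{condition}

\begin{condition}[Concavity on the logarithmic scale]\label{cond:log}
Each $z\mapsto\log G_j(e^{-z})$ is concave on $[0,\infty)$.
\end{condition}

Condition~\ref{cond:star} holds for every concave $G_j$, and so for every non-increasing density. Both conditions hold for $\mathrm{Beta}(a,b)$ with $a\le1\le b$, and for one-sided Gaussian $p$-values $1-\Phi(Z)$ with $Z\sim N(\mu,1)$ and $\mu\ge0$ (Appendix~\ref{app:families}). Define
\begin{equation}\label{eq:kstar}
\kappa^\star\equiv\kappa(Q^\star)=\sup_{0<s\le1}\frac{G_1(s)\cdots G_n(s)}{s^{d}} .
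\end{equation}

\begin{theorem}[Critical level of monotone PC $p$-values]\label{thm:critical}
Suppose Assumption~\ref{as:indep} and Condition~\ref{cond:star} hold, and let $Q$ be a valid monotone PC $p$-value. Then $\kappa(Q)\le\kappa^\star$ in each of the following cases:
\begin{enumerate}[(a)]
\item $Q$ is symmetric;
\item $G_1=\dots=G_n$;
\item Condition~\ref{cond:log} holds.
\end{enumerate}
Without any of (a)--(c), one still has $\kappa(Q)\le n!\,\kappa^\star$.
\end{theorem}

In cases (a)--(c), the lowest attainable critical level is therefore exactly $1/\kappa^\star$. This allows studies of very different quality, and null studies. Some restriction of this kind is needed for the constant one.

\begin{example}[Asymmetry can help under Condition~\ref{cond:star} alone]
Let $n=3$, $u=2$, $G_1(x)=x$, $G_2(x)=x\vee\frac12$ and $G_3(x)=(2x)\wedge1$. Their product is $x^2$, so $\kappa^\star=1$. The decreasing set
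\[
A=\big([0,\tfrac12]\times\{0\}\times[0,\tfrac12]\big)\cup\big([0,\tfrac14]\times[0,1]\times[0,\tfrac14]\big)
\]
has three two-dimensional projections, each decreasing and of area $\frac14$. Hence setting $Q=\frac14$ on $A$ and $Q=1$ elsewhere gives a valid monotone PC $p$-value. Since $\Pr(\mathbf p\in A)=\frac14+\frac1{16}$, its gain is $\frac54$.
\end{example}

At small levels, the best power itself can be identified.

\begin{theorem}[Exact power envelope at small levels]\label{thm:envelope}
Suppose Assumption~\ref{as:indep} and Conditions~\ref{cond:star} and~\ref{cond:log} hold. Let $t\in(0,1]$ be such that $s^{-d}\prod_jG_j(s)$ is non-decreasing on $(0,t^{1/d}]$. Then every deterministic valid monotone PC $p$-value $Q$ satisfies
\[
\Pr(Q\le t)\le\prod_{j\in[n]}G_j(t^{1/d})=\Pr(Q^\star\le t).
\]
\end{theorem}

For one-sided Gaussian alternatives with any non-negative means, all sufficiently small $t$ qualify (Appendix~\ref{app:families}). In that range, moving from $u=n-1$ to $u=n$ costs exactly as much power as squaring the significance level.

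\subsection{Beyond monotonicity}

Non-monotone tests can improve on every monotone one \citep[Sec.~3.2]{WO}. The next theorem measures by how much.

\begin{theorem}[Critical level of arbitrary PC $p$-values]\label{thm:all}
Suppose Assumption~\ref{as:indep} holds and each $G_j$ has a non-increasing density.
\begin{enumerate}[(i)]
\item Every valid PC $p$-value satisfies $\kappa(Q)\le\binom{n-1}{u-2}\,\E[p_{(n)}^{-d}]$.
\item If $G_1=\dots=G_n$, some randomized valid PC $p$-value satisfies $\kappa(Q)\ge4^{-n}\,\E[p_{(n)}^{-d}]$.
\end{enumerate}
\end{theorem}

One-sided Gaussian alternatives have $G_j(x)=x^{1+o(1)}$ as $x\to0$, so the moment is finite because $d<n$. For these alternatives every valid PC $p$-value has a positive critical level, although each non-null base $p$-value has critical level zero. For polynomial tails we obtain the following.

\begin{corollary}[Phase transition]\label{cor:phase}
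Suppose Assumption~\ref{as:indep} holds, each $G_j$ has a non-increasing density, and $G_j(x)\asymp x^{a_j}$ on $(0,1]$ with $a_j\in(0,1]$. Let $\Sigma\equiv\sum_j(1-a_j)$.
\begin{enumerate}[(i)]
\item If $\Sigma<u-1$, the gain is bounded over all valid PC $p$-values.
\item If $\Sigma=u-1$, it is bounded over the monotone ones. If the $G_j$ are also identical, some valid PC $p$-value has infinite gain.
\item If $\Sigma>u-1$, then $Q^\star$ and the Fisher and Stouffer GBHPC $p$-values have infinite gain.
\end{enumerate}
The Bonferroni and Simes GBHPC $p$-values have infinite gain if and only if the $u$ largest values of $1-a_j$ sum to more than $u-1$.
\end{corollary}

\section{Case study}\label{sec:case}

For identical studies with $G(x)\asymp x^a$, a monotone PC $p$-value can avoid collapse at all targets exactly when $a<d/n$. This range is halved in the step from $u=n-1$ to $u=n$. Example~\ref{ex:beta} has $\frac14<0.26<\frac24$, so the transition falls in that step.

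We can also locate the target $q=0.05$. The $\mathrm{Beta}(0.26,7)$ distribution function is
\[
G(x)=x^{0.26}\sum_{r=0}^{6}\frac{\Gamma(0.26+r)}{\Gamma(0.26)\,r!}(1-x)^r\le1.809\,x^{0.26}.
\]
\citet[App.~D]{TL} repeat their experiment for $2\le n\le8$, and our results give the following account of it.

\begin{itemize}
\item \textbf{A single test.} For $u=n$, a decreasing rejection region satisfying \eqref{eq:slice} lies in $[0,t]^n$. At $n=u=4$, no GBHPC $p$-value therefore has power above $G(0.05)^4\approx0.374$. At $u=3$, $Q^\star$ has power $G(\sqrt{0.05})^4\approx0.894$.

\item \textbf{$u=n\ge4$.} Here $\kappa^\star\le1.809^4<10.8$. By Theorem~\ref{thm:critical} and Proposition~\ref{prop:BH}, the BH procedure at level $0.05$ makes at most $B(0.54)<41$ discoveries on average. This holds for every $m$, every monotone PC $p$-value and all fixed weights averaging to one.

\item \textbf{$(n,u)=(8,7)$.} Since $0.26>\frac28$, every valid PC $p$-value has a positive critical level, but that of $Q^\star$ is below $0.05$. Indeed $G(0.185)^8>0.70>0.185^2/0.05$, so $Q^\star$ has limiting power at least $0.70$. The limit reported for Stouffer's function is $0.45$.

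\item \textbf{All other $2\le u\le n\le8$.} Here $0.26<d/n$, and the Fisher and Stouffer $p$-values keep positive limiting power at every target. This includes $u=n=2$ and $u=n=3$, so the decline to zero at $u=n$ begins only at $n=4$.
\end{itemize}

\section{Consequences for the ParFilter}\label{sec:parfilter}

We recall the procedure of \citet[Sec.~3]{TL}. Without using the base $p$-values, it fixes a partition $\cG_1,\dots,\cG_K$ of $[n]$, error weights $w_k>0$ summing to one, and local levels $u_{ik}\in[|\cG_k|]$ with $\sum_ku_{ik}=u$. Let $Q_{ik}$ be a valid monotone PC $p$-value for feature $i$ at level $u_{ik}$ within group $\cG_k$. The procedure computes selected sets $\cS_k\subseteq[m]$, weights $\nu_{ik}\ge0$ and null proportion estimates $\hat\pi_k>0$. For tuning parameters $\lambda_k$, it considers
\[
\cR(\mathbf t)=\bigcap_{k\in[K]}\{i\in\cS_k:Q_{ik}\le(\nu_{ik}t_k)\wedge\lambda_k\}.
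\]
Its output is $\widehat\cR=\cR(\hat{\mathbf t})$, where $\hat{\mathbf t}$ is the coordinatewise largest vector satisfying
\begin{equation}\label{eq:feasible}
|\cS_k|\,\hat\pi_k\,t_k\le w_k\,q\,(|\cR(\mathbf t)|\vee1)\quad\text{for all }k\in[K].
\end{equation}

\begin{proposition}[The filtering that is required]\label{prop:needed}
Suppose all $p_{ij}$ are independent, and each feature satisfies Condition~\ref{cond:star} and either (b) or (c) of Theorem~\ref{thm:critical}. Let $\bar\kappa<\infty$ be the average of \eqref{eq:kstar} over the features. For $c\in(0,1)$, let $\mathcal E$ be the event that
\[
\frac{|\cS_k|\,\hat\pi_k}{m}\ge\frac{w_k\,q\,\bar\kappa}{c}\,\max_{i\in[m]}\nu_{ik}\quad\text{for all }k\in[K].
\]
Then $\E[\,|\widehat\cR|\,I\{\mathcal E\}]\le B(c)$, however $\cS_k$, $\nu_{ik}$ and $\hat\pi_k$ depend on the data.
\end{proposition}

With unit weights, many discoveries thus require some group to reduce its estimated number of selected nulls to about $w_kq\bar\kappa m$ or fewer. The next result shows that filtering can succeed in the regime of Corollary~\ref{cor:blackbox}(i), but that the suggested selection threshold may not be small enough.

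\begin{proposition}[Limiting power at $u=n$]\label{prop:filter}
Let all $p_{ij}$ be independent $\mathrm{Beta}(a,1)$, with $1/n\le a<1$. Take $u=n$, $\cG_k=\{k\}$, $Q_{ik}=p_{ik}$, $w_k=1/n$, $\nu_{ik}=1$ and $\lambda_k=\lambda\in(0,1)$. For a fixed $\tau\in(0,\lambda]$, let
\[
\cS_k=\{i:p_{ij}\le\tau\text{ for all }j\ne k\},\qquad
\hat\pi_k=\frac{1+|\{i\in\cS_k:p_{ik}>\lambda\}|}{(1-\lambda)|\cS_k|},
\]
and put $\pi_\lambda\equiv(1-\lambda^a)/(1-\lambda)$. As $m\to\infty$, the power $\E|\widehat\cR|/m$ tends to $\tau^{an}$ if $q>n\pi_\lambda\tau^{1-a}$, and to zero if $q<n\pi_\lambda\tau^{1-a}$.
\end{proposition}

The No-Covar-ParFilter of \citet{TL} has $\lambda=\frac12$ and $\tau=q/n$. For $a=\frac12$, its limiting power is zero for every $n\ge2$ and $q\le\frac12$. Any $\tau<(q/(n\pi_\lambda))^2$ instead gives a number of discoveries proportional to $m$. Under the same distribution, every procedure covered by Corollary~\ref{cor:blackbox}(i) finds nothing with probability at least $1-q$.

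\section{Discussion}\label{sec:discussion}

The collapse in Example~\ref{ex:beta} is forced by validity and monotonicity. A monotone PC test must discount $u-1$ units of signal strength wherever they lie, and at $u=n$ little or nothing is left. Filtering escapes because the other features reveal how many PC nulls could have $u-1$ strong signals.

\subsection{Current limitations}
All results assume independent studies, and those on multiple testing also assume independent features. The statistic $Q^\star$ minimizes the critical level, but we do not claim that it maximizes power above that level. It can be weak when some studies are null and the others are very strong. The factor $n!$ in Theorem~\ref{thm:critical} and the constants in Theorem~\ref{thm:all} are not claimed to be sharp. In particular, the conclusions at $q=0.05$ in Section~\ref{sec:case} concern monotone PC $p$-values only.

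\begin{thebibliography}{99}

\bibitem[Ageev and Sviridenko(2004)]{AS} Ageev, A.~A. and Sviridenko, M.~I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 307--328.

\bibitem[Barza et al.(2000)]{BPS} Barza, S., Persson, L.-E. and Soria, J. (2000). Sharp weighted multidimensional integral inequalities for monotone functions. \emph{Math. Nachr.} 210, 43--58.

\bibitem[Benjamini and Heller(2008)]{BHel} Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64, 1215--1222.

\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

\bibitem[Bogomolov and Heller(2018)]{BogH} Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika} 105, 505--516.

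\bibitem[Chi(2007)]{Chi07} Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{Ann. Statist.} 35, 1409--1431.

\bibitem[Chi(2008)]{Chi08} Chi, Z. (2008). False discovery rate control with multivariate $p$-values. \emph{Electron. J. Stat.} 2, 368--411.

\bibitem[Deng et al.(2023)]{DHZ} Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.

\bibitem[Lehmann(1952)]{Leh} Lehmann, E.~L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23, 541--552.

\bibitem[Liang et al.(2022)]{LZJ} Liang, B., Zhang, L. and Janson, L. (2022). Powerful partial conjunction hypothesis testing via conditioning. arXiv:2212.11304.

\bibitem[Liu and Lin(2026)]{LL} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

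\bibitem[Loomis and Whitney(1949)]{LW} Loomis, L.~H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55, 961--962.

\bibitem[Proschan and Sethuraman(1976)]{PS} Proschan, F. and Sethuraman, J. (1976). Stochastic comparisons of order statistics from heterogeneous populations, with applications in reliability. \emph{J. Multivariate Anal.} 6, 608--616.

\bibitem[Ramdas and Manole(2023)]{RM} Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

\bibitem[Sion(1958)]{Sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

\bibitem[Tran and Leung(2025)]{TL} Tran, N. and Leung, D. (2025). A covariate-adaptive test for replicability across multiple studies with false discovery rate control. arXiv:2505.15328.

\bibitem[Wang et al.(2022)]{Ada} Wang, J., Gui, L., Su, W.~J., Sabatti, C. and Owen, A.~B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.

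\bibitem[Wang and Owen(2019)]{WO} Wang, J. and Owen, A.~B. (2019). Admissibility in partial conjunction testing. \emph{J. Amer. Statist. Assoc.} 114, 158--168.

\bibitem[Wilkinson(1951)]{Wil} Wilkinson, B. (1951). A statistical consideration in psychological research. \emph{Psychol. Bull.} 48, 156--158.

\end{thebibliography}

\appendix

\section{Technical lemmas}

Throughout, let $h_j(z)\equiv-\log G_j(e^{-z})$ for $z\ge0$, so that $h_j$ is non-decreasing and $h_j(0)=0$. Condition~\ref{cond:star} says that $h_j$ is $1$-Lipschitz. In particular, $G_j$ is then positive and continuous on $(0,1]$. Condition~\ref{cond:log} says that $h_j$ is convex.

\subsection{Lemmas on comparing alternatives}

\begin{lemma}[Domination]\label{lem:dom}
Let $\tilde G_j$ be distribution functions on $[0,1]$ with $G_j\le C_j\tilde G_j$ on $(0,1]$. For every non-increasing $\phi:[0,1]^n\to[0,1]$, the expectations under the two product laws satisfy $\E_G[\phi]\le C_1\cdots C_n\,\E_{\tilde G}[\phi]$.
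\end{lemma}

\begin{proof}
For $n=1$, each set $\{\phi>\ell\}$ has the form $[0,x]$ or $[0,x)$. Taking one-sided limits where needed, its probability under $G_1$ is at most $C_1$ times that under $\tilde G_1$. Integrate over $\ell\in[0,1]$. For general $n$, replace one coordinate at a time.
\end{proof}

\begin{lemma}[Majorants with a prescribed product]\label{lem:major}
Suppose Condition~\ref{cond:star} holds and $\kappa^\star<\infty$. There are constants $C_j$ and distribution functions $\tilde G_j$ satisfying Condition~\ref{cond:star} such that, on $(0,1]$,
\[
G_j\le C_j\tilde G_j,\qquad\prod_jC_j=\kappa^\star,\qquad\prod_j\tilde G_j(x)=x^d .
\]
\end{lemma}

\begin{proof}
Put $L(z)\equiv d\cdot z-\log\kappa^\star$, so that $\sum_jh_j\ge L$. Fix $Z>0$. Let $\mathcal F$ be the set of tuples $(e_1,\dots,e_n)$ of non-decreasing $1$-Lipschitz functions on $[0,Z]$ with $e_j\le h_j$ and $\sum_je_j\ge L$. It contains $(h_1,\dots,h_n)$, and its members have $e_j(0)\in[-\log\kappa^\star,0]$. By the Arzel\`a--Ascoli theorem $\mathcal F$ is compact, so some tuple minimizes $\sum_j\int_0^Ze_j$. We show that $D\equiv\sum_je_j-L$ vanishes for this tuple.

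Otherwise $D(z_0)>0$ for some $z_0\in(0,Z)$. Let $[z_-,z_+]$ be the largest subinterval of $[0,Z]$ that contains $z_0$ and on which $D\ge D(z_0)/2$.
\begin{itemize}
\item If $z_->0$, then $D(z_-)<D(z_0)$, so $\sum_j\{e_j(z_0)-e_j(z_-)\}>d\,(z_0-z_-)$. By the Lipschitz property, more than $d$ indices have $e_j(z_-)<e_j(z_0)$.
\item If $z_+<Z$, then $D(z_+)<D(z_0)$, so $\sum_j\{e_j(z_+)-e_j(z_0)\}<d\,(z_+-z_0)$. By monotonicity, fewer than $d$ indices have $e_j(z_+)=e_j(z_0)+z_+-z_0$.
\end{itemize}
Hence there are an index $j$ and an $\epsilon\in(0,D(z_0)/2]$ such that
\[
e_j(z_-)\le e_j(z_0)-\epsilon\ \text{ if }z_->0,\qquad
e_j(z_+)\le e_j(z_0)-\epsilon+z_+-z_0\ \text{ if }z_+<Z .
\]
Replace $e_j(z)$ by its minimum with $e_j(z_0)-\epsilon+\{(z-z_0)\vee0\}$. The new function is non-decreasing and $1$-Lipschitz, and by the last display it equals $e_j$ outside $[z_-,z_+]$. It is lower than $e_j$ by at most $\epsilon$ everywhere, and by exactly $\epsilon$ at $z_0$. The new tuple thus lies in $\mathcal F$ and has a smaller integral, a contradiction.

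Let $Z\to\infty$ and take a locally uniformly convergent subsequence. This gives non-decreasing $1$-Lipschitz functions $e_j\le h_j$ on $[0,\infty)$ with $\sum_je_j=L$. Set $C_j=\exp\{-e_j(0)\}$ and $\tilde G_j(x)=\exp\{e_j(0)-e_j(-\log x)\}$, extended to $x=0$ by its limit.
\end{proof}

\begin{lemma}[The largest order statistics]\label{lem:order}
Let $0\le d\le n$ be integers. Suppose Assumption~\ref{as:indep} and Condition~\ref{cond:star} hold and $x^{-d}\prod_jG_j(x)$ is non-decreasing on $(0,1]$. Let $U_1,\dots,U_d$ be independent uniforms. For every non-increasing $\psi:[0,1]^d\to[0,1]$,
\[
\E[\psi(p_{(n-d+1)},\dots,p_{(n)})]\le\E[\psi(U_{(1)},\dots,U_{(d)})].
\]
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. For $d\ge1$, the hypothesis gives $\Pr(p_{(n)}\le x)\le x^d$. So $p_{(n)}$ is stochastically at least $U_{(d)}$. Almost surely it is positive and attained at a unique index.

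Given that this index is $i$ and that $p_{(n)}=x$, the variables $p_j/x$ for $j\ne i$ are independent, with distribution functions $y\mapsto G_j(xy)/G_j(x)$. These satisfy Condition~\ref{cond:star}, and
\[
y^{-(d-1)}\prod_{j\ne i}G_j(xy)=\Big\{y^{-d}\prod_jG_j(xy)\Big\}\cdot\frac{y}{G_i(xy)}
\]
is non-decreasing in $y$. By induction, the conditional expectation of $\psi$ is at most
\[
\Psi(x)\equiv\E[\psi(xV_{(1)},\dots,xV_{(d-1)},x)],
\]
where $V_1,\dots,V_{d-1}$ are independent uniforms. Since $\Psi$ is non-increasing, $\E[\Psi(p_{(n)})]\le\E[\Psi(U_{(d)})]=\E[\psi(U_{(1)},\dots,U_{(d)})]$.
\end{proof}

\subsection{Lemmas on beta alternatives}

\begin{lemma}[Convexity under transfers of strength]\label{lem:convex}
Let $\phi:[0,1]^n\to[0,1]$ be non-increasing. Then $\mathbf a\mapsto\E_{\mathbf a}[\phi]$ is convex on every segment in $[0,1]^n$ along which two coordinates have a constant sum and the others are fixed.
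\end{lemma}

\begin{proof}
After integrating out the other coordinates, we may take $n=2$ and $\mathbf a=(\alpha,\sigma-\alpha)$ with $\sigma>0$ fixed. Let $M$ have distribution function $x^\sigma$, and put
\[
\psi_1(y)\equiv\E[\phi(M,My)],\qquad\psi_2(y)\equiv\E[\phi(My,M)].
\]
These functions are non-negative, non-increasing and free of $\alpha$. Let $Y_b$ have distribution function $y^b$, with $Y_0=0$. Then
\begin{equation}\label{eq:split}
\E_{\mathbf a}[\phi]=\frac{\alpha}{\sigma}\,\E[\psi_1(Y_{\sigma-\alpha})]+\frac{\sigma-\alpha}{\sigma}\,\E[\psi_2(Y_\alpha)].
\end{equation}
Indeed, for $0<\alpha<\sigma$, the density of $(p_1,p_2/p_1)$ on $\{p_2<p_1\}$ is $\alpha x^{\sigma-1}\cdot(\sigma-\alpha)y^{\sigma-\alpha-1}$, and the event $\{p_1<p_2\}$ is treated in the same way. For $\alpha\in\{0,\sigma\}$ the identity is immediate.

Integrating over the level sets of $\psi_1$ writes the first term of \eqref{eq:split} as a non-negative mixture of functions $\alpha\mapsto\alpha\Pr(Y_{\sigma-\alpha}\in T)$, where $T=[0,y]$ or $[0,y)$. For $y>0$, this function is $y^\sigma\alpha e^{\alpha\log(1/y)}$, which is convex on $[0,\sigma]$. For $y=0$, it vanishes on $[0,\sigma)$ and is non-negative at $\sigma$, so it is again convex. The second term of \eqref{eq:split} is convex by symmetry.
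\end{proof}

The next lemma is an integral inequality of a classical type for monotone functions; see \citet{BPS}. We include the short proof.

\begin{lemma}[Scaling the exponents]\label{lem:scale}
If $A\subseteq[0,1]^n$ is decreasing, $\mathbf a\in[0,1]^n$ and $\rho\ge1$, then $\Pr_{\mathbf a}(A)\le\Pr_{\mathbf a/\rho}(A)^\rho$.
\end{lemma}

\begin{proof}
We use induction on $n$; for $n=0$ both sides equal $0$ or both equal $1$. Let $\chi(x)$ be the probability of the section of $A$ at $x_n=x$, under the first $n-1$ exponents of $\mathbf a/\rho$. It is non-increasing, and by induction $\Pr_{\mathbf a}(A)\le\E_{\mathbf a}[\chi(p_n)^\rho]$. If $a_n=0$, this is the claim. Otherwise put $\omega(s)=\chi(s^{\rho/a_n})$. Since $s\,\omega(s)\le\int_0^s\omega$,
\[
\E_{\mathbf a}[\chi(p_n)^\rho]=\int_0^1\rho\,\{s\,\omega(s)\}^{\rho-1}\omega(s)\,\mathrm ds\le\Big(\int_0^1\omega\Big)^{\rho}=\Pr\nolimits_{\mathbf a/\rho}(A)^\rho.\qedhere
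\]
\end{proof}

\subsection{The beta and Gaussian families}\label{app:families}

Both families have non-increasing densities $g$, so Condition~\ref{cond:star} holds. Since $h'(z)=\eta(e^{-z})$ with $\eta(x)\equiv xg(x)/G(x)$, Condition~\ref{cond:log} asks that $\eta$ be non-increasing. For $\mathrm{Beta}(a,b)$ with $a\le1\le b$,
\[
\frac1{\eta(x)}=\int_0^1y^{a-1}\Big(\frac{1-xy}{1-x}\Big)^{b-1}\mathrm dy,
\]
which is non-decreasing in $x$.

In the Gaussian case, write $x=1-\Phi(z)$. Then $\eta(x)=R(z)/R(z-\mu)$, where $R(z)=\int_0^\infty e^{-zy-y^2/2}\,\mathrm dy$ is Mills' ratio. As $R$ is log-convex, this quotient is non-decreasing in $z$, as required. Moreover $R(z)\sim1/z$ as $z\to\infty$, so $\eta(x)\to1$ as $x\to0$. The derivative of $\log\{s^{-d}\prod_jG_j(s)\}$ with respect to $\log s$ therefore tends to $n-d>0$, and Theorem~\ref{thm:envelope} applies for all small $t$.

\section{Proofs for Sections \ref{sec:PC} and \ref{sec:main}}

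Below, $\phi$ is the level-$t$ test given by $Q$. It satisfies \eqref{eq:slice}, and it is non-increasing when $Q$ is monotone.

\subsection{Proof of Proposition~\ref{prop:BH} (Criticality of the BH procedure)}

(i) The count $N_r\equiv|\{i:Q_i\le\nu_iqr/m\}|$ is a sum of independent indicators, and $\E[N_r]\le cr$. By Markov's inequality,
\[
\Pr(\hat r=r)\le\Pr(N_r\ge r)\le c^r\,\E[c^{-N_r}]\le c^r\exp\{cr(c^{-1}-1)\}=(ce^{1-c})^r .
\]
Multiply by $r$ and sum over $r\ge1$.

(ii) The count $N\equiv|\{i\in[m]:Q_i\le t\}|$ has $N/m\to F(t)$ almost surely. So eventually $t\le qN/m$, which gives $\hat r\ge N$. \qed

\subsection{Proofs of Theorem~\ref{thm:LW} and Corollary~\ref{cor:blackbox} (Undetectable alternatives)}

First let $\sum_ja_j=d$. If $\mathbf a\notin\{0,1\}^n$, at least two coordinates lie in $(0,1)$, because $d$ is an integer. Vary these two with their sum fixed, as far as $[0,1]^2$ allows. By Lemma~\ref{lem:convex}, $\E_{\mathbf a}[\phi]$ is no larger than its value at one of the two endpoints, and either endpoint has fewer coordinates in $(0,1)$. After finitely many steps we reach the indicator vector of a set $J$ with $|J|=d$. There the $p_j$ are uniform for $j\in J$ and zero otherwise, so \eqref{eq:slice} gives $\E_{\mathbf a}[\phi]\le t$.

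Under \eqref{eq:weak}, the coordinates of $\mathbf a/\rho$ sum to $d$. Since $x^{a_j}\le x^{a_j/\rho}$, Lemma~\ref{lem:dom} yields $\E_{\mathbf a}[\phi]\le\E_{\mathbf a/\rho}[\phi]\le t$. If $Q$ is deterministic, $\phi$ is the indicator of a decreasing set, and Lemma~\ref{lem:scale} improves the bound to $t^\rho$. Finally, $\Pr_{\mathbf a}(Q^\star\le t)=\prod_jt^{a_j/d}=t^\rho$.

In Corollary~\ref{cor:blackbox}(i), the $Q_i$ are independent, and superuniform by the theorem. Their joint law is therefore one under which the procedure must control the FDR with all $m$ hypotheses regarded as true. That FDR is the probability of at least one rejection. In part (ii), $\rho<1$, so $\kappa(Q^\star)=\sup_{0<t\le1}t^{\rho-1}=\infty$ and Proposition~\ref{prop:BH}(ii) applies. \qed

\subsection{Proof of Theorem~\ref{thm:critical} (Critical level of monotone PC $p$-values)}

We may assume $\kappa^\star<\infty$. In cases (a)--(c) we must show that $\E[\phi]\le\kappa^\star t$.

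\emph{Case (a).} Take $\tilde G_j$ from Lemma~\ref{lem:major}, and put $\psi(\mathbf y)=\phi(0,\dots,0,\mathbf y)$ for $\mathbf y\in[0,1]^d$. Symmetry and monotonicity give $\phi(\mathbf p)\le\psi(p_{(u)},\dots,p_{(n)})$. By Lemmas~\ref{lem:dom} and~\ref{lem:order}, the symmetry of $\psi$, and \eqref{eq:slice},
\[
\E_G[\phi]\le\kappa^\star\,\E_{\tilde G}[\phi]\le\kappa^\star\,\E[\psi(U_{(1)},\dots,U_{(d)})]=\kappa^\star\int_{[0,1]^d}\psi\le\kappa^\star t .
\]

\emph{Case (b) and the general bound.} Let $\bar\phi$ be the average of $\phi$ over all permutations of its arguments. It is symmetric and non-increasing and satisfies \eqref{eq:slice}, so the preceding argument gives $\E[\bar\phi]\le\kappa^\star t$. In case (b), $\E[\phi]=\E[\bar\phi]$. In general, $\phi\le n!\,\bar\phi$.

\emph{Case (c).} Let $\Delta\equiv\{\mathbf a\in[0,1]^n:\sum_ja_j=d\}$, and define
\[
\Theta(\mathbf a,\mathbf z)\equiv\sum_j\{a_jz_j-h_j(z_j)\}\quad\text{on }\Delta\times[0,\infty)^n .
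\]
Given $\mathbf z$, let $J$ index its $d$ smallest coordinates, let $\mathbf 1_J\in\Delta$ be the indicator vector of $J$, and put $z^*=\max_{j\in J}z_j$. Both $h_j(z)$ and $z-h_j(z)$ are non-decreasing, so
\[
\Theta(\mathbf 1_J,\mathbf z)=\sum_{j\in J}\{z_j-h_j(z_j)\}-\sum_{j\notin J}h_j(z_j)\le d\cdot z^*-\sum_jh_j(z^*)\le\log\kappa^\star .
\]
The function $\Theta$ is continuous, affine in $\mathbf a$ and concave in $\mathbf z$, and $\Delta$ is compact and convex. The minimax theorem \citep{Sion} therefore gives
\[
\min_{\mathbf a}\sup_{\mathbf z}\Theta=\sup_{\mathbf z}\min_{\mathbf a}\Theta\le\log\kappa^\star .
\]
For a minimizing $\mathbf a$, set $\log C_j=\sup_{z\ge0}\{a_jz-h_j(z)\}$. Then $G_j(x)\le C_jx^{a_j}$ and $\prod_jC_j\le\kappa^\star$. Lemma~\ref{lem:dom} and Theorem~\ref{thm:LW} give $\E[\phi]\le\kappa^\star\E_{\mathbf a}[\phi]\le\kappa^\star t$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope} (Exact power envelope at small levels)}

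Put $s=t^{1/d}$, and let $a_j\in[0,1]$ be the right derivative of $h_j$ at $-\log s$. By the hypothesis on $t$, the function $\sum_jh_j(z)-d\cdot z$ is non-decreasing for $z\ge-\log s$, so $\sum_ja_j\ge d$. Convexity of $h_j$ gives $G_j(x)\le G_j(s)(x/s)^{a_j}$ on $(0,1]$. By Lemma~\ref{lem:dom} and the deterministic part of Theorem~\ref{thm:LW},
\[
\Pr(Q\le t)\le\Big\{\prod_jG_j(s)s^{-a_j}\Big\}\,t^{\sum_ja_j/d}=\prod_jG_j(s).\qed
\]

\subsection{Proof of Theorem~\ref{thm:all} (Critical level of arbitrary PC $p$-values)}

(i) Let $g_j$ be the density of $G_j$. For $|J|=d$, the complement of $J$ has $u-1\ge1$ elements. Put $s=\max_{k\notin J}x_k$ and
\[
D_J\equiv\{\mathbf x:x_j\ge s>0\text{ for all }j\in J\}.
\]
These regions cover $(0,1]^n$. On $D_J$ we have $g_j(x_j)\le G_j(s)/s$ for $j\in J$. Integrate first over $\mathbf x_J$ using \eqref{eq:slice}, and then against the density of $\max_{k\notin J}p_k$. This gives
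\[
\E[\phi(\mathbf p)\,I\{\mathbf p\in D_J\}]\le t\int_0^1s^{-d}\sum_{k\notin J}g_k(s)\prod_{j\ne k}G_j(s)\,\mathrm ds .
\]
Each $k$ lies outside exactly $\binom{n-1}{u-2}$ of the sets $J$, and $\sum_kg_k\prod_{j\ne k}G_j$ is the density of $p_{(n)}$. Summing over $J$ proves (i).

(ii) We use boxes along the diagonal, an idea from \citet{Leh} and \citet[Sec.~3.2]{WO}, with the randomized Markov inequality \citep{RM}. Let $G$ be the common distribution function. For integers $k\ge0$, let $s_k>0$ be the smallest solution of $G(s_k)=2^{-k}$, and let $T_k=(s_{k+1},s_k]$. Define
\[
W\equiv\sum_{k\ge0}s_k^{-d}\,I\{\mathbf p\in T_k^n\},\qquad Q\equiv(\xi/W)\wedge1,
\]
with $Q=1$ if $W=0$. Then $\Pr(Q\le t)=\E[(tW)\wedge1]$ for $t<1$.

Suppose that the base $p$-values indexed by a set $J$ of size $d$ are superuniform, and condition on one coordinate outside $J$. Its value leaves at most one $k$ that can contribute to $W$. The coordinates in $J$ all fall in that $T_k$ with probability at most $s_k^d$. Hence $\E[W]\le1$, and $Q$ is valid.

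Under the alternative, letting $t\downarrow0$ and using monotone convergence gives
\[
\kappa(Q)\ge\E[W]=\sum_{k\ge0}2^{-(k+1)n}s_k^{-d}.
\]
Since $\Pr(p_{(n)}\in T_k)\le2^{-kn}$, we also have $\E[p_{(n)}^{-d}]\le\sum_{k\ge0}2^{-kn}s_{k+1}^{-d}\le4^n\,\E[W]$. \qed

\subsection{Proof of Corollary~\ref{cor:phase} (Phase transition)}

We have $s^{-d}\Pr(p_{(n)}\le s)\asymp s^{u-1-\Sigma}$ and
\[
\E[p_{(n)}^{-d}]=1+d\int_0^1s^{-d-1}\Pr(p_{(n)}\le s)\,\mathrm ds .
\]
So $\kappa^\star$ is finite exactly when $\Sigma\le u-1$, and the moment is finite exactly when $\Sigma<u-1$. Theorems~\ref{thm:critical} and~\ref{thm:all} now give (i) and (ii), and (iii) follows for $Q^\star$.

On $\{p_{(n)}\le s\}$, the Fisher and Stouffer GBHPC $p$-values are at most their values at $(s,\dots,s)$, namely
\[
s^d\sum_{r=0}^{d-1}\frac{(-d\log s)^r}{r!}\qquad\text{and}\qquad1-\Phi\big(\sqrt d\,\Phi^{-1}(1-s)\big).
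\]
Both are $s^{d+o(1)}$ as $s\to0$. Their gains are thus at least $s^{u-1-\Sigma+o(1)}$, which proves (iii).

The Bonferroni and Simes GBHPC $p$-values lie between $p_{(u)}$ and $d\,p_{(u)}$. The last claim follows because $\Pr(p_{(u)}\le t)\asymp\max_{|S|=u}\prod_{j\in S}t^{a_j}$, where $S$ ranges over subsets of $[n]$. \qed

\section{Proofs for Section \ref{sec:parfilter}}

\subsection{Proof of Proposition~\ref{prop:needed} (The filtering that is required)}

Put $Q_i=\max_kQ_{ik}$. If at least $d$ base $p$-values of feature $i$ are superuniform, then some group $\cG_k$ contains at least $|\cG_k|-u_{ik}+1$ of them, since otherwise there would be at most $n-u$ in total. So $Q_i$ is a valid monotone PC $p$-value, and Theorem~\ref{thm:critical} gives $m^{-1}\sum_i\kappa(Q_i)\le\bar\kappa$.

On $\mathcal E$, inequality \eqref{eq:feasible} shows that every $i\in\widehat\cR$ has
\[
Q_i\le\max_k\frac{\nu_{ik}\,w_k\,q\,|\widehat\cR|}{|\cS_k|\,\hat\pi_k}\le\frac{c}{\bar\kappa}\cdot\frac{|\widehat\cR|}{m}.
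\]
Thus $|\widehat\cR|\,I\{\mathcal E\}$ is at most the number of unweighted BH rejections for $Q_1,\dots,Q_m$ at level $c/\bar\kappa$. Apply Proposition~\ref{prop:BH}(i). \qed

\subsection{Proof of Proposition~\ref{prop:filter} (Limiting power at $u=n$)}

Let $\mathcal C\equiv\bigcap_k\cS_k=\{i:\max_jp_{ij}\le\tau\}$. Then $\widehat\cR\subseteq\mathcal C=\cR((\tau,\dots,\tau))$. By the strong law of large numbers,
\[
|\mathcal C|/m\to\tau^{an}\qquad\text{and}\qquad|\cS_k|\,\hat\pi_k/m\to\theta\equiv\pi_\lambda\tau^{a(n-1)} .
\]
If $q>n\pi_\lambda\tau^{1-a}$, then $\theta\tau<(q/n)\tau^{an}$. So $(\tau,\dots,\tau)$ eventually satisfies \eqref{eq:feasible}, and the maximality of $\hat{\mathbf t}$ gives $\widehat\cR=\mathcal C$. Bounded convergence gives the first claim.

If $q<n\pi_\lambda\tau^{1-a}$, choose $q'$ with $q/(n\theta)<q'<\tau^{1-an}$. Let $Q_i=\max_jp_{ij}$ for $i\in\mathcal C$, and $Q_i=\infty$ otherwise. Since $an\ge1$, we have $\kappa(Q_i)=\tau^{an-1}<1/q'$. By \eqref{eq:feasible}, with probability tending to one, every $i\in\widehat\cR$ has $Q_i\le q'|\widehat\cR|/m$. On that event $|\widehat\cR|$ is at most the number of BH rejections at level $q'$, whose expectation is bounded by Proposition~\ref{prop:BH}(i). Hence $\E|\widehat\cR|/m\to0$. \qed

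\end{document}
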